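\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\mac}[1]{\mathcal{#1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}

\title{A Crisanti--Sommers Formula for Min-Max Games\\ Between Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica method treats a random min-max problem as a two-temperature system with a negative number of replicas, and describes it by scalar order parameters. We ask whether such a description is correct when both players face a spin glass. We consider two spherical mixed $p$-spin glasses with arbitrary finite mixtures, coupled by a Gaussian polynomial that is linear in the maximizer's variable. For these games we prove an explicit formula for the limiting free energy at all pairs of temperatures, and for the min-max value. It is a supremum over one increasing scalar function, in which each player contributes an ordinary Crisanti--Sommers term. For the Gaussian bilinear game it reduces to a maximum over one number. We also show that a scalar description can fail. For suitable parameters, in a bilinear game on hypercubes and in a spherical game with cubic coupling, no single magnetization of the maximizer gives the min-max value.
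\end{abstract}

\section{Introduction}

In a min-max problem, one player commits to a choice and a second player replies in the most damaging way. Such problems are basic to the theory of zero-sum games \cite{vNM}, and they underlie generative adversarial networks \cite{GAN} and adversarial training \cite{Madry}. When the objective is convex-concave with a Gaussian bilinear interaction, its typical value in high dimension follows from Gaussian comparison \cite{Gordon,TOH}. Much less is understood when neither player faces a convex problem.

Statistical mechanics offers a method for this case. Varga \cite{Varga}, and more recently Ichikawa and Hukushima \cite{IH}, assign a temperature to each player. The maximizer's partition function then appears with a negative exponent, which is treated as a number of replicas. Ichikawa and Hukushima verify this step for a bilinear game without disorder, and then apply it to a disordered model with a symmetric ansatz. Two questions remain. What is the value of a disordered game in which both players may break replica symmetry? Can the maximizer's replies always be described by scalar order parameters? The second question is special to min-max problems. A minimizer gains by lowering the best reply until a different one catches up, so ties between macroscopically different replies need not be accidental.

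This study answers the first question for a class of spherical games, and answers the second in the negative. The contributions are the following.
\begin{itemize}
\item We prove a formula for the two-temperature free energy and the min-max value of two spherical mixed $p$-spin glasses whose coupling is linear in the maximizer's variable (Theorem~\ref{thm:main}). Nothing is assumed about the replica symmetry breaking of either player.
\item We evaluate the formula in closed form for the bilinear game on spheres with three Gaussian matrices (Corollary~\ref{cor:bilinear}).
\item We give two games in which fixing the maximizer's magnetization, at any value, strictly lowers the min-max value (Theorem~\ref{thm:ties}). One is bilinear and played on hypercubes. The other is spherical with a cubic coupling.
\end{itemize}

\paragraph{Notation}
The minimizer and the maximizer have dimensions $N$ and $n$, with $n/N\to\kappa\in(0,\infty)$. We write $\Sp_d$ for the sphere of radius $\sqrt d$ in $\R^d$, and $\langle x,x'\rangle=x\cdot x'/d$. Integrals over spheres use the uniform probability measure. A \emph{mixture} is a polynomial with nonnegative coefficients. Probability measures $\mu,\tilde\mu$ on the line have distribution functions $\zeta,\tilde\zeta$ and distance $W_1(\mu,\tilde\mu)=\int|\zeta-\tilde\zeta|$. The image of $\mu$ under $g$ is $g_\#\mu$. Positive constants $c,C$ may change from line to line.

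\section{Statistical Physics Formalism for Random Min-Max Problems}

For a random payoff $V(x,y)$, the min-max value and the two-temperature free energy density of \cite{Varga,IH} are
\[
\Omega_N=\frac1N\E\min_x\max_yV(x,y),\qquad
f_N=-\frac1{\beta_{\min}N}\E\log\int dx\Big(\int dy\,e^{\beta_{\max}V(x,y)}\Big)^{-\beta_{\min}/\beta_{\max}} .
\]
We will express their limits through the solution of the one-player problem, which we now recall.

For $\beta<\infty$, let $\mac U_\beta$ be the set of functions $u(a)=\beta\int_a^1\zeta$, where $\mu$ has compact support in $[0,1)$. Let $\mac U_\infty$ be the set of positive, continuous, concave, nonincreasing functions on $[0,1]$. For a convex nondecreasing $\xi$ with absolutely continuous derivative, and $\beta\in(0,\infty]$, put
\begin{equation}\label{eq:CS}
\mac F_\beta(\xi)=\inf_{u\in\mac U_\beta}\frac12\Big[u(0)\xi'(0)+\int_0^1\Big(u\,\xi''+\frac1u-\frac1{\beta(1-a)}\Big)da\Big].
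\end{equation}
Suppose that $\xi$ is a mixture and that $H$ is a centered Gaussian process on $\Sp_d$ with covariance $d\,\xi(\langle x,x'\rangle)$. The Crisanti--Sommers formula states that $(\beta d)^{-1}\E\log\int e^{\beta H}\to\mac F_\beta(\xi)$ \cite{CS,TalS,Chen}. The value $\mac F_\infty(\xi)$ is the ground state energy \cite{ChenSen,JT}.

\section{Spherical Min-Max Games}

\subsection{Settings}

\paragraph{Payoff}
Let $\xi_x,\xi_y,\omega$ be mixtures with $\xi_y'(0)=0$ and $\bar s:=\omega(1)>0$. On $\Sp_N\times\Sp_n$ we consider
\begin{equation}\label{eq:game}
V(x,y)=H_x(x)+h(x)\cdot y+H_y(y).
\end{equation}
Here $H_x,H_y,h_1,\dots,h_n$ are independent centered Gaussian processes with
\[
\E H_x(x)H_x(x')=N\xi_x(\langle x,x'\rangle),\quad
\E H_y(y)H_y(y')=n\xi_y(\langle y,y'\rangle),\quad
\E h_i(x)h_i(x')=\omega(\langle x,x'\rangle).
\]
Gaussian external fields on the two players are included through $\xi_x'(0)$ and $\omega(0)$.

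\paragraph{Order parameter}
Let $\mac R$ be the set of absolutely continuous nondecreasing functions $r:[0,\bar s]\to[0,1)$ with $r(0)=0$. For $r\in\mac R$ and $q\in[0,1)$, define
\begin{align*}
\mac A(r)&=\int_0^{\bar s}\sqrt{r'(s)\big(1+\xi_y''(r(s))\,r'(s)\big)}\,ds,
&\xi_r(a)&=\xi_x(a)+\kappa\int_{\omega(0)}^{\omega(a)}r(s)\,ds,\\
T_\beta(q)&=\mac F_\beta(\xi_{y,q})+\frac{\log(1-q)}{2\beta},
&\xi_{y,q}(a)&=\xi_y(q+(1-q)a)-\xi_y(q)-(1-q)\xi_y'(q)a .
\end{align*}
The function $T_\beta$ is Subag's TAP correction \cite{Subag}.

\subsection{Variational Formula}

\begin{theorem}\label{thm:main}
For the game \eqref{eq:game} and all $\beta_{\min},\beta_{\max}\in(0,\infty)$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}f_N=\sup_{r\in\mac R}\Big\{\kappa\mac A(r)+\kappa T_{\beta_{\max}}(r(\bar s))-\mac F_{\beta_{\min}}(\xi_r)\Big\}.
\end{equation}
Moreover, $\Omega_N$ converges to the right-hand side with $\beta_{\min}=\beta_{\max}=\infty$.
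\end{theorem}

The formula can be read as follows. The states of the minimizer form a hierarchy, along which the field $h(x)$ is revealed like a Brownian motion. When variance $s$ has been revealed, the maximizer has committed to a point of squared norm $nr(s)$. Commitment earns the energy $\mac A(r)$, and the remaining freedom earns $T$. Commitment also makes the reply predictable. The minimizer exploits this, and sees an ordinary spin glass with the larger covariance $\xi_r$.

The proof has two independent parts. Appendix~\ref{app:max} solves the maximizer's problem against a controlled Brownian field. Its main step shows that no competing reply beats the predicted one. Appendix~\ref{app:min} shows that the minimizer is equivalent to such a field. Appendix~\ref{app:main} combines the two.

\subsection{Results: Application to Bilinear Games}

We apply the theorem to a disordered, spherical version of the bilinear game of \cite{IH}. Let $W_{xx},W_{xy},W_{yy}$ have independent standard Gaussian entries, let $J_x,J_y\ge0$ and $J>0$, and put
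\[
V(x,y)=\frac{J_x}{\sqrt{2N}}x^\top W_{xx}x+\frac J{\sqrt N}x^\top W_{xy}y+\frac{J_y}{\sqrt{2n}}y^\top W_{yy}y .
\]

\begin{corollary}\label{cor:bilinear}
For this game on $\Sp_N\times\Sp_n$,
\[
\lim_{N\to\infty}\Omega_N=\max_{0\le t\le1}\Big\{\kappa t\sqrt{J^2+J_y^2t^2}+\kappa J_y(1-t^2)-\sqrt{J_x^2+\kappa J^2t^2}\Big\}.
\]
\end{corollary}

\begin{proof}
Here $\xi_x=J_x^2a^2/2$, $\xi_y=J_y^2a^2/2$ and $\omega=J^2a$, so $T_\infty(q)=J_y(1-q)$. Put $t(a)=J\sqrt{r'(J^2a)}$. Then $\xi_r''=J_x^2+\kappa J^2t^2$. We have $\mac F_\infty(\xi_r)\ge\int\sqrt{\xi_r''}$, with equality for constant $t$. Let $g(t)$ be the expression in braces above. The functional in \eqref{eq:main} is thus at most $\int_0^1g(t(a))\,da$, with equality for constant $t$. The function $g$ is concave on $[0,\infty)$, because $t\sqrt{1+t^2}$ has second derivative at most $2$. Since $\int t\le1$, Jensen's inequality concludes.
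\end{proof}

\paragraph{Limiting cases}
For $J_x=J_y=0$ the value is $J(\kappa-\sqrt\kappa)_+$, in agreement with the smallest singular value of a Gaussian matrix. For $\kappa<1$ and $J\to\infty$ it tends to $\kappa J_y-J_x\sqrt{1-\kappa}$. This is the value obtained when the minimizer stays in the kernel of $W_{xy}^\top$.

\section{Games Without a Single Magnetization}

Let $\bar y=n^{-1}\sum_iy_i$, and let $\Omega_N(m)$ be the min-max value when the maximizer is restricted to $\bar y=m$. An ansatz that gives all replicas of $y$ one magnetization, as in the bilinear game of \cite{IH}, describes one of these restricted games. In a one-player spin glass, optimizing over $m$ recovers the unrestricted value. With two players this can fail.

\begin{theorem}\label{thm:ties}
Let the matrices $W_{xy},W_{yy}$ and the $4$-tensor $W$ have independent standard Gaussian entries. Consider the games
\begin{align*}
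\text{(a)}\quad V&=\frac{y^\top W_{yy}y}{\sqrt n}+\Lambda\Big(\frac{\sqrt n}Nx^\top W_{xy}y+\frac nN\sum_ix_i+b\sum_iy_i\Big)&&\text{on }\{\pm1\}^N\times\{\pm1\}^n,\\
\text{(b)}\quad V&=\sum_iy_i+\frac3{N\sqrt n}W(x,y,y,y)&&\text{on }\Sp_N\times\Sp_n .
\end{align*}
There are $\Lambda,b>0$ such that, in both games and for all sufficiently small $\kappa>0$,
\[
\liminf_{N\to\infty}\Big(\Omega_N-\sup_m\Omega_N(m)\Big)>0,
\]
where the supremum is over the attainable values of $\bar y$.
\end{theorem}

In both games the maximizer secures the larger value by keeping two kinds of replies available. In (a) these are the all-plus vector and the ground states of $W_{yy}$. In (b) they have magnetizations $1/2$ and $-1$. The proof is in Appendix~\ref{app:ties}.

\section{Related Work}

The two-temperature formalism is due to \cite{Varga,IH}, and \cite{Ich} applies it to mixed strategies in random matrix games. Rigorous results on such matrix games appear in \cite{CoMa}. Gordon's inequality \cite{Gordon} bounds a Gaussian min-max value from one side, and is exact under convexity \cite{TOH}.

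Spin glasses with non-convex covariance have recently been solved \cite{CIM,CMs,BCHIM}. In these models all species optimize in the same direction. The closest results to ours are the formulas for perceptrons \cite{OAI,CMp}. Proposition~\ref{prop:min} has the same form as those formulas. They concern sums of one-dimensional potentials, whereas our potential is the free energy of a second spin glass.

Our proofs use several earlier ideas. Appendix~\ref{app:max} uses Gaussian conditioning \cite{Bolt}, paths with orthogonal increments \cite{SubagAlg,AMS}, the TAP correction \cite{Subag} and a Franz--Parisi computation \cite{FP}. Functionals of the type $\mac A$ describe algorithmic thresholds in \cite{HS}. Appendix~\ref{app:min} uses interpolation and cavity arguments \cite{Guerra,ASS}, the control representation of \cite{AC}, and the Hamilton--Jacobi viewpoint of \cite{Mourrat}. Closing an interpolation bound with Gronwall's inequality goes back to Talagrand \cite{TalP}. We obtain the required estimate by varying the Parisi measure, in place of his two-replica bound.

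\section{Conclusion}

We have determined the free energy and the min-max value of games between two spherical spin glasses whose coupling is linear in the maximizer's variable. In this class, scalar order parameters suffice at all temperatures. Two nearby games show that this is not a general feature of min-max problems, so a replica calculation should be checked against competing replies. Our results do not cover couplings of even degree in the maximizer's variable, which are a natural next case.

\appendix

\section{The Maximizer Against a Controlled Field}\label{app:max}

In this appendix $\beta=\beta_{\max}<\infty$, $\xi=\xi_y$, $H=H_y$ and $T=T_\beta$. The function
\[
\ell(h)=\frac1\beta\log\int_{\Sp_n}e^{\beta(H(y)+h\cdot y)}dy
\]
is convex and $\sqrt n$-Lipschitz. Let $B$ be a standard Brownian motion in $\R^n$, independent of $H$. For bounded measurable $\gamma\ge0$ on $[0,\bar s]$, put
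\[
\mac W_n(\gamma)=\frac1n\inf_w\E_B\Big[\ell\Big(B_{\bar s}-\int_0^{\bar s}\gamma w\,ds\Big)+\frac12\int_0^{\bar s}\gamma|w|^2ds\Big].
\]
The control $w$ is adapted to $B$ and may depend on $H$. The optimal control is the gradient of the value function. Hence we may assume $|w|\le\sqrt n$, and $\mac W_n$ is $\frac12$-Lipschitz in $\gamma\in L^1$.

\begin{proposition}\label{prop:max}
$\displaystyle\lim_{n\to\infty}\E\mac W_n(\gamma)=\sup_{r\in\mac R}\Big\{\mac A(r)+T(r(\bar s))-\frac12\int_0^{\bar s}\gamma r\,ds\Big\}$.
\end{proposition}

\subsection{Orthogonal Increments}\label{sec:tree}

Fix a strictly increasing $r$ and a mesh $\delta$. Put $s_j=j\delta$, $r_j=r(s_j)$, $\tau_0=0$ and $\tau_j=s_j+\xi'(r_{j-1})$. We write $\Delta$ for backward differences in $j$.

Take a finite rooted tree whose edges carry independent $\mac N(0,\delta I_n)$ vectors $\Delta B$. We attach a point to each vertex, starting from $m^0=m^{-1}=0$ at the root. The edges are treated one at a time, parents first. For an edge of depth $j$ that leaves the point $m^{j-1}$, whose parent is $m^{j-2}$, set
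\begin{equation}\label{eq:step}
z^j=\mathsf P\big(\Delta B+\nabla H(m^{j-1})-\nabla H(m^{j-2})\big),\qquad m^j=m^{j-1}+\sqrt{n\Delta r_j}\,\frac{z^j}{|z^j|}.
\end{equation}
Here $\mathsf P$ projects orthogonally to all earlier vectors $z$. If the edge has siblings, we omit the two gradients. All increments in the tree are orthogonal.

If $v\perp m'$, the covariance of $v\cdot\nabla H(m)$ and $v'\cdot\nabla H(m')$ is $\xi'(\langle m,m'\rangle)\,v\cdot v'$. The mixed difference of $\xi'(\langle m,m'\rangle)$ along two distinct edges vanishes. So each step observes linear functionals of the Gaussian data that are chosen from the past and are uncorrelated with all earlier ones. Given the past, $z^j$ is therefore $\mac N(0,\Delta\tau_j\mathsf P)$, or $\mac N(0,\delta\mathsf P)$ if the gradients are omitted. Given all the vectors $z$, the data have the Gaussian law given by linear regression.

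\subsection{Lower Bound}

We use the following result of Subag \cite{Subag}. Fix $q\in(0,1)$. For $|m|^2=nq$, consider $k$ replicas in a thin band around $m$, constrained so that the vectors $y^i-m$ are nearly orthogonal. Let $n\to\infty$, and then let the tolerances vanish and $k\to\infty$. The free energy per replica, minus $H(m)$, is then $n(T(q)+o(1))$ with high probability, uniformly in $m$. The average of such replicas is close to $m$. It follows that for each $\epsilon>0$, with high probability,
\[
\ell(h)\ge H(m)+h\cdot m+nT(q)-\epsilon(n+\sqrt n|h|)\qquad\text{for all $h$ and all $|m|^2=nq$}.
\]
Completing the square in $w$, we obtain for any random $m$ of this norm
\begin{equation}\label{eq:dual}
n\E\mac W_n\ge\E[H(m)+B_{\bar s}\cdot m]+nT(q)-\frac12\int\gamma(s)\,\E\big|\E[m\mid H,B_{[0,s]}]\big|^2ds-o(n).
\end{equation}

By approximation, take $r\in\mac R$ smooth and strictly increasing. Use a tree of depth $\bar s/\delta$ whose vertices have $k$ children at the times of a fixed coarse grid, and one child otherwise. Let $m$ be the point at a uniformly chosen leaf. Let $B$ be the Brownian motion with the increments of its branch, completed by independent bridges.

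Given the leaf and the vectors $z$, the mean of $H(m)+B_{\bar s}\cdot m$ is $\sum_jz^j\cdot m$, summed along the branch. Every term is nonnegative, and each edge without siblings contributes $n\sqrt{\Delta r_j\Delta\tau_j}+o(n)$. As $\delta\to0$, these contributions sum to $n\mac A(r)$.

Let $s^+\ge s$ be the next coarse time. The average of the leaves below a vertex at time $s^+$ has squared norm at most $n(r(s^+)+1/k)$. By Jensen's inequality, this bounds the expectation in the integral in \eqref{eq:dual}. Let $n\to\infty$, then $\delta\to0$ and $k\to\infty$, and finally refine the coarse grid. This proves the lower bound in Proposition~\ref{prop:max}.

\subsection{Free Energy of a Slice}

For $0\le\rho<1$ and $e:=\bar s+\xi'(\rho)-\sigma\ge0$, define
\begin{equation}\label{eq:U}
U(\rho,\sigma)=\min_v\frac12\Big[e\,v(\rho)+\int_\rho^1\Big(v\xi''+\frac1v-\frac1{\beta(1-a)}\Big)da\Big]+\frac{\log(1-\rho)}{2\beta},
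\end{equation}
where $v$ ranges over the restrictions of $\mac U_\beta$ to $[\rho,1]$. This is \eqref{eq:CS} for a sphere of squared radius $n(1-\rho)$, plus a volume term. For $e=0$ it equals $T(\rho)$.

The minimizer exists and is unique. It is characterized by the following criterion \cite{TalS}: the measure on $[\rho,1)$ with distribution function $-v'/\beta$ is carried by the maximizers of $a\mapsto\int_\rho^a\phi$, where $\phi(a)=e+\int_\rho^a(\xi''-v^{-2})$. For $e>0$, let $\theta=\theta(\rho,\sigma)=v(\rho)$, and let $q=q(\rho,\sigma)\in(\rho,1)$ be the first zero of $\phi$. By uniqueness and compactness, $\theta$ is continuous.

\begin{lemma}\label{lem:slice}
Suppose that $e>0$.
\begin{enumerate}
\item[(i)] We have $\theta^2(\bar s+\xi'(q)-\sigma)=q-\rho$ and $\theta^2\xi''(q)\le1$. Hence $\theta^2(e+\xi''(\rho))\le1$ and $\theta^2e\le1-\rho$.
\item[(ii)] For admissible $(\tilde\rho,\tilde\sigma)$ with $\tilde\rho\le q$,
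\[
U(\tilde\rho,\tilde\sigma)\le T(q)+\frac\theta2\big(\bar s+\xi'(q)-\tilde\sigma\big)+\frac{q-\tilde\rho}{2\theta},
\]
with equality at $(\rho,\sigma)$. Moreover, $\nabla U(\rho,\sigma)=-\frac12(1/\theta,\theta)$.
\item[(iii)] If $(\theta,q)$ and $(\theta_*,q_*)$ are two such pairs and $q>q_*$, then $\theta\le\theta_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\phi>0$ on $[\rho,q)$, the criterion gives $v=\theta$ on $[\rho,q]$. The first two claims of (i) say that $\phi(q)=0$ and $\phi'(q)\le0$. The others follow from $\xi'(q)\ge\xi'(\rho)+(q-\rho)\xi''(\rho)$.

By the criterion, $v|_{[q,1]}$ is the minimizer for $T(q)$. Extending it by a constant gives the inequality in (ii). Apply this inequality at two nearby points, in both directions. The continuity of $\theta$ then gives the gradient.

For (iii), extend $v|_{[q,1]}$ by a constant to $[q_*,1]$. By the criterion, this is the minimizer in \eqref{eq:U} at $\rho=q_*$ with $e=\int_{q_*}^q(\theta^{-2}-\xi'')\ge0$. The minimizer with $e=0$ has $v(q_*)=\theta_*$. Increasing the coefficient $e$ of $v(q_*)$ cannot increase the optimal $v(q_*)$.
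\end{proof}

\subsection{Upper Bound}

By approximation in $L^1$, assume that $\gamma$ is continuous and vanishes on $[\hat s,\bar s]$, for some $0<\hat s<\bar s$. Put $e_0=\bar s-\hat s$.

\paragraph{The candidate}
On $[0,\hat s]$, consider
\begin{equation}\label{eq:ode}
r'=\frac{\chi^2}{1-\chi^2\xi''(r)},\qquad\chi'=\gamma r',\qquad r(0)=0,\quad\chi(0)=\chi_0>0 .
\end{equation}
Put $\tau=s+\xi'(r)$, so that $r'=\chi^2\tau'$. Call $\chi_0$ good if the solution exists on $[0,\hat s]$ with $r<1$ and $\chi^2\xi''(r)<1$, and satisfies $\chi(\hat s)<\theta(r(\hat s),\tau(\hat s))$. Small values are good, and the good set is open. For good values, Lemma~\ref{lem:slice}(i) and monotonicity give $\chi^2(e_0+\xi''(r))\le1$ and $\chi^2e_0\le1-r$ on $[0,\hat s]$. So there is a first value that is not good, and its solution still exists on $[0,\hat s]$. We fix this solution. It satisfies
\begin{equation}\label{eq:terminal}
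\chi\le\chi(\hat s)=\theta_*:=\theta(r(\hat s),\tau(\hat s)),\qquad\theta_*^2\xi''(r)<1\quad\text{on }[0,\hat s].
\end{equation}

Let $q_*=q(r(\hat s),\tau(\hat s))$. Continue \eqref{eq:ode} beyond $\hat s$, where $\chi=\theta_*$. By Lemma~\ref{lem:slice}(i), $r$ reaches $q_*$ at time $\bar s$, so $r\in\mac R$. The last piece contributes $(q_*-r(\hat s))/\theta_*$ to $\mac A(r)$. By Lemma~\ref{lem:slice}(ii),
\begin{equation}\label{eq:value}
\mac A(r)+T(r(\bar s))=\int_0^{\hat s}\sqrt{r'\tau'}\,ds+U(r(\hat s),\tau(\hat s)).
\end{equation}

\paragraph{The landscape of replies}
Run \eqref{eq:step} along a single path with $I=\hat s/\delta$ steps, using the increments of $B$. Choose the control $w_s=m^j$ on $[s_j,s_{j+1})$, and put $\lambda_j=\int_{s_j}^{s_{j+1}}\gamma$. The control costs $\frac n2\sum\lambda_jr_j$.

Slice $\Sp_n$ according to the overlaps $c_j=\langle y,m^j\rangle$. Put $k_0=0$ and $k_j=s_j+\xi'(c_{j-1})$, and let
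\[
\rho=\sum_{j\le I}\frac{(\Delta c_j)^2}{\Delta r_j},\qquad\sigma=\sum_{j\le I}\frac{(\Delta k_j)^2}{\Delta\tau_j}.
\]
The projection $y_\parallel$ of $y$ on the span of the $m^j$ has squared norm $n\rho$. Let $\Psi$ be a feature map for the kernel $\xi'(\langle\cdot,\cdot\rangle)$. The vectors $(\Psi(m^{j-1})-\Psi(m^{j-2}),1_{[s_{j-1},s_j]})$ are orthogonal, with squared norms $\Delta\tau_j$. Their products with $(\Psi(y_\parallel),1_{[0,\hat s]})$ are the numbers $\Delta k_j$. Bessel's inequality gives $\sigma\le\hat s+\xi'(\rho)$, that is, $e\ge e_0$.

Condition on the vectors $z^j$. By Section~\ref{sec:tree}, the process $H(y)+B_{\bar s}\cdot y$ has mean $\sum_j(\Delta k_j/\Delta\tau_j)\,z^j\cdot y$, which is constant on a slice. On a slice, its covariance is
\[
n\xi(\langle y,y'\rangle)+n(\bar s-\sigma)\langle y,y'\rangle
\]
up to an additive constant. So each slice carries a spherical spin glass. By the Crisanti--Sommers formula, its free energy, including the volume of the slice, is $U(\rho,\sigma)$. The Hamiltonian is $C\sqrt n$-Lipschitz with overwhelming probability. A finite net of slices and Gaussian concentration therefore give
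\begin{equation}\label{eq:discrete}
\limsup_n\E\mac W_n\le\frac12\sum_j\lambda_jr_j+\max_{c:\,\rho<1}\Big\{\sum_j\frac{\Delta c_j\Delta k_j}{\sqrt{\Delta r_j\Delta\tau_j}}+U(\rho,\sigma)-\sum_j\lambda_jc_j\Big\}.
\end{equation}

\paragraph{Equations for a best reply}
Let $c$ attain the maximum. Because of the volume term, $\rho$ stays away from $1$, uniformly in $\delta$. Hence $\theta=\theta(\rho,\sigma)$ stays in a compact subset of $(0,\infty)$. Put
\[
\chi_j=\sqrt{\Delta r_j/\Delta\tau_j},\qquad\eta_j=\frac{\chi_j\Delta k_j-\Delta c_j/\theta}{\Delta r_j}\quad(j\le I),\qquad\eta_j=0\quad(j>I).
\]
Differentiate in $c_j$, using Lemma~\ref{lem:slice}(ii), and rearrange the definition of $\eta_j$. This gives
\begin{align}
\eta_j-\eta_{j+1}&=\lambda_j+\theta\xi''(c_j)\,(\chi_{j+1}\eta_{j+1}-\chi_{j+2}\eta_{j+2}),\label{eq:back}\\
\Delta c_j&=\theta\chi_j\big(\delta+\xi'(c_{j-1})-\xi'(c_{j-2})\big)-\theta\eta_j\Delta r_j .\label{eq:forw}
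\end{align}

We have $|c_j|\le\sqrt{\rho r_j}$. The Cauchy--Schwarz inequality on the coefficients of $\xi''$, together with Lemma~\ref{lem:slice}(i), gives
\begin{equation}\label{eq:key}
\theta|\xi''(a)|\le\theta\sqrt{\xi''(\rho)\xi''(r_j)}\le\sqrt{\xi''(r_j)}\qquad\text{for }|a|\le\sqrt{\rho r_j}.
\end{equation}
Since $r$ is $C^2$ on $[0,\hat s]$, we have $\chi_j=\chi(s_j)+O(\delta)$ and $\chi_{j+1}-\chi_j=\delta\chi'(s_j)+o(\delta)$ for $j\ge2$.

View \eqref{eq:back} as a backward recursion for $\eta_j-\eta_{j+1}$, and \eqref{eq:forw} as a forward recursion for $\Delta c_j$. By \eqref{eq:key} and \eqref{eq:terminal}, both contract with a ratio bounded away from $1$. The discrete Gronwall inequality shows that $\eta_j=O(1)$ and that both differences are $O(\delta)$. Along a sequence $\delta\to0$, therefore, $\theta$ converges and $c,\eta$ converge uniformly. The coefficients of the recursions then converge uniformly. So the difference quotients converge boundedly on $(0,\hat s)$.

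Write $b=\theta\xi''(c)$ and $k=s+\xi'(c)$. The limit satisfies $c(0)=\eta(\hat s)=0$, $|b|\le\sqrt{\xi''(r)}$, and
\begin{equation}\label{eq:EL}
(1-b\chi)\eta'=b\chi'\eta-\gamma,\qquad(1-b\chi)c'=\theta(\chi-\eta r').
\end{equation}
Moreover, $\theta=\theta(\rho,\sigma)$ with $\rho=\int c'^2/r'$ and $\sigma=\int k'^2/\tau'$, where integrals are now over $[0,\hat s]$. The maximum in \eqref{eq:discrete} converges to
\[
\mac O(c)=\int\frac{\chi c'k'}{r'}+U(\rho,\sigma)-\int\gamma c .
\]

The next lemma excludes replies that are anti-aligned with the control, and replies that have a large component along it.

\begin{lemma}\label{lem:notie}
We have $c\ge0$ and $\rho\le q_*$.
\end{lemma}

\begin{proof}
Put $z=c'/r'$ and $\Xi=\theta\chi\eta$. By \eqref{eq:ode} and \eqref{eq:EL},
\[
\Xi'=-z\chi',\qquad\Xi(\hat s)=0,\qquad\chi(1-b\chi)z=\theta\big(1-\chi^2\xi''(r)\big)-\Xi .
\]
Let $Z=\theta(1-\chi^2/\theta_*^2)-\Xi$. Then $Z(\hat s)=0$, and
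\[
z=\frac Z{\chi(1-b\chi)}+\frac{\theta\chi}{\theta_*^2}\cdot\frac{1-\theta_*^2\xi''(r)}{1-b\chi},\qquad Z'=\chi'\Big(z-\frac{2\theta\chi}{\theta_*^2}\Big).
\]
Since $b\chi\le\theta_*\sqrt{\xi''(r)}<1$, the last fraction in the formula for $z$ lies in $[0,2]$. Hence $Z'\le\chi'Z/(\chi(1-b\chi))$. Integrating backward from $\hat s$ gives $Z\ge0$. Thus $z\ge0$ and $c\ge0$.

Suppose now that $\rho>q_*$. Then $q(\rho,\sigma)>q_*$, so $\theta\le\theta_*$ by Lemma~\ref{lem:slice}(iii). Define
\[
Y:=\chi(1-b\chi)(1-z)=\chi-\theta+\Xi+\theta\chi^2\big(\xi''(r)-\xi''(c)\big).
\]
Its derivative is
\[
Y'=\chi'(1-z)+2\theta\chi\chi'\big(\xi''(r)-\xi''(c)\big)+\theta\chi^2r'\big(\xi'''(r)-z\xi'''(c)\big).
\]
If $0\le z\le1$ on $[0,s]$, then $0\le c\le r$ there, and all three terms are nonnegative. If $z\ge1$ on $[0,s]$, they are all nonpositive. So $Y$ keeps its sign when $Y(0)\ne0$. When $Y(0)=0$, uniqueness for the differential system satisfied by $(c,Y)$ gives $(c,Y)=(r,0)$.

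If $Y(0)<0$, then $z>1$ throughout, so $\Xi(0)=\int z\chi'\ge\theta_*-\chi(0)$. This gives $Y(0)\ge\theta_*-\theta\ge0$, which is absurd. Hence $0\le z\le1$, and $\rho=\int z^2r'\le r(\hat s)<q_*$. This contradicts our supposition.
\end{proof}

\paragraph{End of the proof}
Since $\rho\le q_*$, we may use Lemma~\ref{lem:slice}(ii) with the pair $(\theta_*,q_*)$. It gives
\[
\mac O(c)\le\text{const}-\frac1{2\theta_*}\int\frac{(c'-\theta_*\chi k')^2}{r'}-\int\gamma c,
\]
with equality for $c=r$. Replace the square by its tangent at $(c',k')=(r',\tau')$. Then integrate by parts, using $\gamma=\chi'(\chi^{-2}-\xi''(r))$:
\begin{align*}
\mac O(c)-\mac O(r)&\le\int\Big(\frac1\chi-\frac1{\theta_*}\Big)(c-r)'-\int(\theta_*-\chi)(k-\tau)'-\int\gamma(c-r)\\
&=-\int\chi'\,\big[\xi'(c)-\xi'(r)-\xi''(r)(c-r)\big]\le0 .
\end{align*}
The last step uses $c\ge0$ and the convexity of $\xi'$ on $[0,1]$. By \eqref{eq:discrete} and \eqref{eq:value},
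\[
\limsup_n\E\mac W_n\le\mac O(r)+\frac12\int\gamma r=\mac A(r)+T(r(\bar s))-\frac12\int\gamma r .
\]
This proves Proposition~\ref{prop:max}.\qed

\section{The Minimizer as a Controlled Field}\label{app:min}

The notation of this appendix is independent of Appendix~\ref{app:max}. Let $(G_a)_{0\le a\le\bar a}$ be a Gaussian martingale with covariance $\Sigma(a)$. The \emph{Parisi value} of a terminal function $\phi$ with exponent $\zeta$ is
\begin{equation}\label{eq:control}
\sup_{w\text{ adapted}}\E\Big[\phi\Big(G_{\bar a}+\int\zeta\,\Sigma'w\,da\Big)-\frac12\int\zeta\,w\cdot\Sigma'w\,da\Big].
\end{equation}
It equals $\E\Phi(0,G_0)$, where $\Phi$ solves the Parisi equation, and the optimal control is $\nabla\Phi$ \cite{AC}. It is also the free energy of $\phi$ on a Ruelle cascade \cite{Pan}. For $\mu$ with compact support in $[0,1)$, put
\[
S(\mu)=\frac12\int_0^1\Big(\frac1{\int_a^1\zeta}-\frac1{1-a}\Big)da .
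\]

\begin{proposition}\label{prop:min}
Let $g:\Sp_N\to\R^D$, with $D=O(N)$, be a centered Gaussian process with covariance $\Sigma(\langle x,x'\rangle)$. Assume that $\Sigma$ is diagonal, with entries from a fixed finite list of mixtures. Let $L=L_N:\R^D\to\R$ be deterministic, convex and $O(\sqrt N)$-Lipschitz. Let $N\mac V_N(\mu)$ be the Parisi value of $-L$ on $[0,1]$. Then
\[
\frac1N\E\log\int_{\Sp_N}e^{-L(g(x))}dx-\inf_\mu\{S(\mu)+\mac V_N(\mu)\}\longrightarrow0 .
\]
\end{proposition}

\subsection{Preliminaries}

\paragraph{Smoothing}
Replace $L$ by a Moreau envelope with a small parameter, followed by a small Gaussian convolution. Add one coordinate with covariance $\epsilon(a+a^2)$, which enters $L$ linearly with coefficient $\sqrt N$. These changes affect both terms in the proposition arbitrarily little, uniformly in $N$. So we assume that this coordinate is present, that $L(0)=0$, that $L$ has bounded derivatives of all orders, and that $0\preceq\nabla^2L\preceq CI$.

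\paragraph{Blocks}
We may replace $\Sp_N$ by a product of $\lfloor N/M\rfloor$ copies of $\Sp_M$, with an asymptotic error that vanishes as $M\to\infty$. To see this, let $E\subset\Sp_N$ be the set where every block has norm $\sqrt M(1\pm M^{-1/4})$ and the leftover coordinates are bounded. Its measure is at least $e^{-\epsilon_MN}$, where $\epsilon_M\to0$. Normalizing the blocks maps the uniform law on $E$ to the product law. It changes overlaps by $O(M^{-1/4})$, and hence changes the free energy by $O(M^{-1/4})$, by Gaussian interpolation.

Restriction to $E$ now gives one inequality. For the other, a random choice shows that $e^{2\epsilon_MN}$ rotations of $E$ cover $\Sp_N$ up to a set of doubly exponentially small measure. Each rotated copy has the same expected free energy. Gaussian concentration bounds the largest of them with an error $O(\sqrt{\epsilon_M})$.

\paragraph{One block}
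Let $K$ be a large constant, and let $\nu$ be a probability measure on $[0,K]$. Let $M\psi_M(\nu)$ be the Parisi value of $z\mapsto\log\int_{\Sp_M}e^{z\cdot\sigma}d\sigma-MK/2$, for standard Brownian motion on $[0,K]$ and exponent $\nu([0,\tau])$. By \cite{TalS} and equicontinuity in $W_1$, $\psi_M$ converges uniformly to
\begin{equation}\label{eq:psi}
\psi(\nu)=\min_{b:\,e(0)>0}\psi_b(\nu),\quad
\psi_b(\nu)=\frac12\Big[\int_0^K\frac{d\tau}{e(\tau)}+b-1-\log b-K\Big],\quad e(\tau)=b-\int_\tau^K\nu([0,\cdot]).
\end{equation}
At the optimal $b$, put $P_\nu(\tau)=\int_0^\tau e^{-2}$ and $\Pi_\nu(\tau)=\int_0^\tau P_\nu$. Stationarity reads $P_\nu(K)=1-1/b$, which forces $c\le e\le C$. So $P_\nu$ depends continuously on $\nu$, and
\begin{equation}\label{eq:P}
c\le P_\nu'\le C,\qquad|P_\nu''|\le C,\qquad P_\nu\le1-c .
\end{equation}
The function $\psi_b(\nu)$ is smooth and jointly convex in $(b,\nu)$. Therefore
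\begin{equation}\label{eq:psi2}
0\le\psi(\tilde\nu)-\psi(\nu)+\frac12\int\Pi_\nu\,d(\tilde\nu-\nu)\le CW_1(\nu,\tilde\nu)^2 .
\end{equation}

We also need the following known duality \cite{TalS,CMs}. For nondecreasing $h:[0,1]\to[0,K]$ and $q:[0,1]\to[0,1)$,
\begin{equation}\label{eq:duality}
\psi(\Law h)+\frac12\int_0^1hq\le S(\Law q),\qquad\text{with equality if }q=P_{\Law h}(h).
\end{equation}
Here is a direct check. Follow a monotone curve $(a,\tau,\zeta)$ through the points $(q(\zeta),h(\zeta),\zeta)$, from $(0,0,0)$ to $(\hat a,K,1)$ with $\hat a<1$. Put $u(a)=\int_a^1\zeta$ and $\phi(x)=x-1-\log x$. Integration by parts gives
\[
2S-2\psi_b-\int hq=\int\Big(u-\frac1e\Big)d\tau+\int\Big(\frac1u-e\Big)da-\phi(b(1-\hat a)).
\]
For step functions, choose $b$ with $e(0)u(0)=1$. The two integrals add up to $\int\zeta^{-1}d\phi(eu)$, so the right side equals $\int\phi(eu)\,d(-1/\zeta)\ge0$. The general inequality follows by approximation. For the optimal $b$ and $a=P(\tau)$, we have $eu\equiv1$ and the right side vanishes.

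\subsection{Adding the Blocks One at a Time}

For $t=kM/N$, let $(\mathbf G_a)_{0\le a\le1-t}$ be the Gaussian martingale of $\R^D$-valued polynomials on $\Sp_M^k$ with
\[
\E\,\mathbf G_a(x)\mathbf G_a(x')^\top=\Sigma(x\cdot x'/N+a).
\]
It lives in a finite-dimensional space. For $\mu$ on $[0,1-t]$, let $NF_N^M(t,\mu)$ be the Parisi value of $\mathbf G\mapsto\log\int e^{-L(\mathbf G(x))}dx$. At $t=0$ this is $\mac V_N$. At the last step it is the free energy of the block model, up to $O(1/N)$.

Let $X$ be the optimally controlled process, and put $m_a=\nabla\Phi(a,X_a)$ and $Q_a=\nabla^2\Phi(a,X_a)$. At the final time, sample $x$ from the Gibbs measure. Let $Y$ and $-Q^L$ be the gradient and the Hessian of $\mathbf G\mapsto-L(\mathbf G(x))$ at $X_{1-t}$. Write $\E_a$ for the expectation given the past of $X$ at time $a$. It\^o's formula gives the standard identities
\begin{equation}\label{eq:ito}
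m_a=\E_aY,\qquad dm=Q\,d\mathbf G,\qquad dQ=-\zeta\,d[m]+d(\text{martingale}),
\end{equation}
where $[m]$ is the matrix quadratic variation.

Let $(\cdot,\cdot)_a$ be the bilinear form given by the covariance rate of $\mathbf G$ at time $a$. Let $|\cdot|_a$ and $\|\cdot\|_a$ be the associated vector and Hilbert--Schmidt seminorms. They increase with $a$. We have $|Y|_a^2\le KN$, which fixes $K$, and $\|Q^L\|_a^2\le CN$. Thus $\hat\Gamma_a=|m_a|_a^2/N$ is a submartingale with values in $[0,K]$.

The derivative of $F_N^M$ with respect to $\zeta$ is $\frac12\E\hat\Gamma$. Now use the control $m$ in \eqref{eq:control} with a different exponent $\tilde\zeta$. Each terminal value $X_{1-t}(x)$ moves by at most $C\sqrt N\,W_1(\mu,\tilde\mu)$. Since $\nabla^2L\preceq CI$, Jensen's inequality for the Gibbs measure gives
\begin{equation}\label{eq:sub}
F_N^M(t,\tilde\mu)\ge F_N^M(t,\mu)+\frac12\int(\tilde\zeta-\zeta)\Gamma\,da-C_0W_1(\mu,\tilde\mu)^2,\qquad\Gamma=\E\hat\Gamma .
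\end{equation}

The functions $F_N^M$ are uniformly Lipschitz in $\mu$. They are also uniformly Lipschitz in $t$, by \eqref{eq:cavity} below with $\Gamma=0$. It suffices to prove the proposition along a further subsequence of any given subsequence. So we assume that $F_N^M\to F^M$ uniformly for every $M$, and that $F^M\to F$ uniformly along a sequence $M\to\infty$. Put $\mac V=F(0,\cdot)$. We must show that
\begin{equation}\label{eq:goal}
F(1,\delta_0)=\inf(S+\mac V).
\end{equation}
Let $\partial F(t,\mu)$ be the set of nondecreasing $\Gamma:[0,1-t]\to[0,K]$ for which $F$ satisfies the inequality in \eqref{eq:sub} for all $\tilde\mu$.

\begin{lemma}\label{lem:evol}
Let $t_1<1$. For $t\le t_1$, let $\mu_t$ be an atomless probability measure on $[0,1-t]$, with $\zeta_t(a)$ Lipschitz in $(t,a)$. For almost every $t$, the derivative of $F(t,\mu_t)$ lies between the infimum and the supremum of
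\begin{equation}\label{eq:evol}
\psi(\Gamma_\#\mu_t)+\frac12\int\partial_t\zeta_t\,\Gamma\,da
\end{equation}
over $\Gamma\in\partial F(t,\mu_t)$.
\end{lemma}

\begin{proof}
Fix $M$. Choose $\eta_i\in C_c^1(0,1)$ with dense span in $L^1$ and $\sum\|\eta_i'\|_\infty<1$. Call $(t,\mu)$ regular if the density of $\mu$ on $[0,1-t]$ is bounded above and below, and $F^M(t,\cdot)$ has a two-sided derivative at $\zeta$ in each direction $\eta=\eta_i(\cdot/(1-t))$.

In Steps 1--3, fix a regular point. Take any systems with $t_N\to t$ and $\mu_N\to\mu$, where the $\mu_N$ have uniformly bounded densities. In Steps 1 and 2 the final time may be shortened by $O(1/N)$, which does not affect the limit $F^M$.

\emph{Step 1: $\hat\Gamma$ concentrates.}
Let $\tilde\Phi$ correspond to the exponent $\tilde\zeta=\zeta_N\pm\epsilon\eta$, and put $\tilde m=\nabla\tilde\Phi(a,X_a)$. The process $(\tilde\Phi-\Phi)(a,X_a)$ ends at zero. Its drift is
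\[
-\frac{\tilde\zeta}2|\tilde m|_a^2+\zeta_N(m,\tilde m)_a-\frac{\zeta_N}2|m|_a^2\le-\frac12\Big(\zeta_N-\frac{\zeta_N^2}{\tilde\zeta}\Big)|m|_a^2 .
\]
Its initial value and its martingale part have variance $O(N)$. Therefore
\[
\pm\frac\epsilon2\int\eta\hat\Gamma\le F^M(t,\zeta\pm\epsilon\eta)-F^M(t,\zeta)+O(\epsilon^2)+o_{\mathbb P}(1).
\]
By regularity, $\int\eta\hat\Gamma$ converges in probability to twice the directional derivative. By Helly's theorem, these limits equal $\int\eta\Gamma$ for one nondecreasing $\Gamma$, which depends only on $(t,\mu)$. By \eqref{eq:sub}, $\Gamma\in\partial F^M(t,\mu)$.

Let $a$ be a continuity point of $\Gamma$. Then $\E\hat\Gamma_a\to\Gamma(a)$. Also $\hat\Gamma_a\le\epsilon^{-1}\E_a\int_a^{a+\epsilon}\hat\Gamma$, by the submartingale property. Together these give $\hat\Gamma_a\to\Gamma(a)$ in $L^1$.

\emph{Step 2: the overlap concentrates.}
The terminal Hessian is the Gibbs covariance of $Y$ minus the Gibbs mean of $Q^L$. Since $\zeta_N$ is nondecreasing and at most $1$, \eqref{eq:ito} gives
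\[
0\preceq\zeta_N(a)\operatorname{Cov}_a(Y)\preceq Q_a+\E_aQ^L .
\]
Also $\int\E\|Q_a\|_a^2\,da\le KN$, again by \eqref{eq:ito}. Hence $\int\zeta_N^2\,\E\|\operatorname{Cov}_a(Y)\|_a^2\,da\le CN$.

Let $Y,Y'$ be independent copies given the past at time $a$, and put $\Lambda_a=(Y,Y')_a/N$. Its conditional mean is $\hat\Gamma_a$. Its conditional variance is at most $N^{-2}\|\operatorname{Cov}_a(Y)\|_a^2+2KN^{-1}\|\operatorname{Cov}_a(Y)\|_a$. Since $\mu_N$ has bounded density and $\mu_N(\zeta_N<\epsilon)\le\epsilon$, we conclude that
\begin{equation}\label{eq:conc}
\int\E|\Lambda_a-\Gamma(a)|\,\mu_N(da)\to0 .
\end{equation}

\emph{Step 3: adding a block.}
Suppose that $\mu_N$ lives on $[0,\bar a]$, where $\bar a=1-t_N-M/N$. For $\theta\in[0,1]$, consider states $(x,\sigma)$ with $\sigma\in\Sp_M$, and a field with covariance
\[
\Sigma\big((x\cdot x'+\theta\,\sigma\cdot\sigma')/N+a\big),\qquad a\le\bar a+(1-\theta)M/N .
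\]
Add to $-L$ the term $\sqrt{1-\theta}\,\sigma\cdot z_{\bar a}-(1-\theta)M\Gamma(\bar a)/2$, where $z$ is an independent Gaussian martingale with covariance $\Gamma(a)I_M$. The Parisi value is $NF_N^M(t_N,\mu_N)+M\psi_M(\Gamma_\#\mu_N)$ at $\theta=0$, and $NF_N^M(t_N+M/N,\mu_N)$ at $\theta=1$.

The final variance of the field does not depend on $\theta$, and that of the added term is compensated. So Gaussian integration by parts leaves only two-replica terms. The derivative in $\theta$ is
\begin{equation}\label{eq:cavity}
-\frac12\int\E\big[\sigma\cdot\sigma'\,(\Lambda_a^\theta-\Gamma(a))\big]\mu_N(da),\qquad
\Lambda_a^\theta=\frac1N\nabla L(g)\cdot\Sigma'\Big(\frac{x\cdot x'+\theta\sigma\cdot\sigma'}N+a\Big)\nabla L(g').
\end{equation}
Here $g,g'$ are the final fields of two replicas that branch at time $a$.

We transfer \eqref{eq:conc} from the system with states $x$ and final time $\bar a$. Expanding the polynomials shows that the interpolating field is the field of that system plus an independent Gaussian field $Z$. At each state, the coordinates of $Z$ are independent with variance $O(1/N)$. Thus $\nabla L$ changes by $O(|Z|)$, and $\Lambda_a^\theta-\Lambda_a=O_{\mathbb P}(N^{-1/2})$. The change $\Delta$ in the exponent has exponential moments of every order, bounded uniformly in the state for large $N$.

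In the cascade representation, the Gibbs measure is multiplied by $e^\Delta$ and renormalized. By H\"older's and Jensen's inequalities, two-replica events of vanishing probability keep vanishing probability. These bounds are uniform over finite cascades, so they hold for $\mu_N$ by approximation. Hence \eqref{eq:cavity} tends to zero, and
\[
\frac NM\big[F_N^M(t_N+M/N,\mu_N)-F_N^M(t_N,\mu_N)\big]\to\psi_M(\Gamma_\#\mu).
\]

\emph{Step 4: conclusion.}
The limits in Steps 1 and 3 hold along all approximating sequences. So if $(t,\mu_t)$ is regular, then as $\epsilon\downarrow0$,
\begin{align*}
F^M(t+\epsilon,\mu_{t+\epsilon})-F^M(t,\mu_{t+\epsilon})&=\epsilon\,\psi_M(\Gamma_\#\mu_t)+o(\epsilon),\\
F^M(t,\mu_{t+\epsilon})-F^M(t,\mu_t)&=\tfrac12\textstyle\int(\zeta_{t+\epsilon}-\zeta_t)\Gamma+o(\epsilon).
\end{align*}

Replace $\zeta_t(a)$ by $(1-\frac1M)\zeta_t(a)+\frac1M(\mathrm{id}+\sum_i\vartheta_i\eta_i)(\frac a{1-t})$, with $\vartheta_i$ independent and uniform on $[-1,1]$. By \eqref{eq:sub}, $F^M$ is semiconvex in each $\vartheta_i$. By Fubini's theorem, for almost every $\vartheta$ the new curve is regular at almost every $t$. Along it, the derivative of $F^M$ is given by \eqref{eq:evol} with $\psi_M$ and some $\Gamma\in\partial F^M$.

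Integrate over a time interval and let $M\to\infty$. At each time, every $L^1$ limit point of these functions $\Gamma$ lies in $\partial F(t,\mu_t)$. Fatou's lemma completes the proof.
\end{proof}

\paragraph{Upper bound}
Let $p:[0,1]\to[0,1-t]$ and $q:[0,1]\to[0,1)$ be nondecreasing. Suppose first that $t<1$ and that the slope of $p$ is bounded below. Apply Lemma~\ref{lem:evol} to the laws of $p_s=p+(t-s)q$, for $s\le t$. With $h=\Gamma(p_s)$, the expression \eqref{eq:evol} is $\psi(\Law h)+\frac12\int hq$. By \eqref{eq:duality},
\begin{equation}\label{eq:upper}
F(t,\Law p)\le\mac V(\Law(p+tq))+tS(\Law q).
\end{equation}
By continuity this holds for all $p$ and $t$. The case $t=1$ is the upper bound in \eqref{eq:goal}.

\subsection{Characteristics}

\paragraph{The initial condition}
For every $\mu$ there is a convex function $\Gamma_0$ on $[0,1]$, with $c\le\Gamma_0\le K$ and $c\le\Gamma_0'\le C$, such that
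\begin{equation}\label{eq:V}
-C_0W_1(\mu,\tilde\mu)^2\le\mac V(\tilde\mu)-\mac V(\mu)-\frac12\int(\tilde\zeta-\zeta)\Gamma_0\le0\qquad\text{for all }\tilde\mu .
\end{equation}
We check this at finite $N$ for $\E\hat\Gamma$ with $t=0$, and pass to a limit point. The lower bound is \eqref{eq:sub}. For the upper bound, replace $-L$ in \eqref{eq:control} by its tangent at $X_1$, and complete the square. Next,
\[
\frac d{da}\E\hat\Gamma_a=\frac1N\E\big[m_a\cdot\Sigma''(a)m_a+\|Q_a\|_a^2\big].
\]
Here $\Phi$ is concave, by \eqref{eq:control}. So $-Q$ is a positive semidefinite submartingale, by \eqref{eq:ito}. Both terms are therefore nondecreasing in $a$, and they are bounded at $a=1$. The added coordinate gives the lower bounds on $\Gamma_0$ and $\Gamma_0'$. Finally, \eqref{eq:V} determines $\Gamma_0$, so $\Gamma_0$ depends continuously on $\mu$ in the uniform norm.

Given $\mu$, put $\nu=(\Gamma_0)_\#\mu$, $P=P_\nu$ and $\Pi=\Pi_\nu$. Define
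\[
\varphi_0(v)=\int_0^v\Gamma_0,\qquad\alpha=P\circ\Gamma_0\in[c,1-c],\qquad R_t(v)=v-t\alpha(v),
\]
and
\[
J_{t,a}(v)=\varphi_0(v)+\Gamma_0(v)(a-v)+t\Pi(\Gamma_0(v)),\qquad\varphi_t(a)=\max_{v\in[0,1]}J_{t,a}(v).
\]
The function $\varphi_t$ is convex. Let $\Gamma_t$ be its right derivative, which is the value of $\Gamma_0$ at the largest maximizer. Almost everywhere, $\partial_t\varphi_t=\Pi(\Gamma_t)$ and $J_{t,a}'=\Gamma_0'\,(a-R_t)$.

Let $\mac K(\mu)$ be the set of maximizers of $J_{1,0}$. Each $v_0\in\mac K(\mu)$ satisfies $\alpha(v_0)=v_0\in[c,1-c]$ and $\alpha'(v_0-)\le1$. Since $\Gamma_0'$ is nondecreasing, \eqref{eq:P} gives
\begin{equation}\label{eq:alpha}
0\le\alpha'(v)\le1+C(v_0-v)\qquad\text{for almost every }v<v_0 .
\end{equation}

\paragraph{Choice of $\mu$}
Fix $t_1<1$, and then a sufficiently small $\eta>0$. Let $j_\eta$ be the probability density proportional to $((v+2\eta)(-\eta-v))_+^4$. The set-valued map
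\[
\mu\mapsto\{\mu^\circ*j_\eta:\ \supp\mu^\circ\subset\mac K(\mu)\}
\]
has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $\mu$, which we keep from now on. By Jensen's inequality, its density $\varrho$ satisfies $|\varrho'|\le C_\eta\varrho^{3/4}$. The set $\mac Z=\bigcup_{v_0\in\mac K(\mu)}[v_0-3\eta,v_0]$ is a finite union of intervals, and contains the $\eta$-neighborhood of $\supp\mu$.

\begin{lemma}\label{lem:char}
For $t\le t_1$, the map $R_t:\mac Z\to(0,1-t)$ is increasing, with $(1-t_1)/2\le R_t'\le1$. Each $v\in\mac Z$ is the unique maximizer of $J_{t,R_t(v)}$. In particular, $\Gamma_t(R_t(v))=\Gamma_0(v)$.
\end{lemma}

\begin{proof}
The derivative bounds follow from \eqref{eq:alpha}. Let $v\in[v_0-3\eta,v_0]$ and $a=R_t(v)$. Then $0\le(1-t)v_0-a\le3\eta$, so $a\in(0,1-t)$. Write
\[
J_{t,a}=tJ_{1,0}+(1-t)J_{0,v_0}-\big((1-t)v_0-a\big)\Gamma_0 .
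\]
The first term is maximal at $v_0$, and $J_{0,v_0}(\tilde v)\le J_{0,v_0}(v_0)-c|\tilde v-v_0|^2$. Hence all maximizers lie in $[v_0-C\eta/(1-t_1),v_0]$. For small $\eta$, \eqref{eq:alpha} shows that $R_t$ is strictly increasing on this interval. So $J_{t,a}'$ changes sign there only at $v$. Since $\Gamma_t\circ R_t=\Gamma_0$ on $\mac Z$, the map $R_t$ also preserves the order of the components of $\mac Z$.
\end{proof}

\subsection{Lower Bound}

Put $A=\psi(\nu)+\frac12\int\Pi\,d\nu$ and $B=\mac V(\mu)+\frac12\int\varphi_0\,d\mu$. Define the affine functional
\[
\mac T_t(\tilde\mu)=B+tA-\frac12\int\varphi_t\,d\tilde\mu .
\]
Let $p$ be the quantile function of $\tilde\mu$, let $h=\Gamma_t(p)$, and take $q=P_{\Law h}(h)$ in \eqref{eq:upper}. Bound $S$ by \eqref{eq:duality} and \eqref{eq:psi2}. Bound $\mac V$ by \eqref{eq:V}, and then replace $\varphi_0$ by its tangent of slope $h$. The terms containing $q$ cancel, and we obtain
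\begin{equation}\label{eq:apriori}
F(t,\tilde\mu)\le\mac T_t(\tilde\mu)+CW_1\big((\Gamma_t)_\#\tilde\mu,\nu\big)^2 .
\end{equation}

We show that this bound is attained at $(R_t)_\#\mu$. To control the gaps in its support, we add a small uniform mass $\varepsilon$. Put
\[
\mu_t=(1-\varepsilon)(R_t)_\#\mu+\varepsilon\operatorname{Unif}[0,1-t],\qquad
\delta(t)=\mac T_t(\mu_t)-F(t,\mu_t),\qquad\bar\delta=\delta_++\varepsilon^2 .
\]
Until \eqref{eq:tight}, constants may depend on $t_1$ and $\eta$, but not on $\varepsilon$. By \eqref{eq:V}, $\bar\delta(0)\le C\varepsilon^2$.

Fix $t\le t_1$ and $\Gamma\in\partial F(t,\mu_t)$, and put $w=\Gamma-\Gamma_t$. Combining \eqref{eq:sub} and \eqref{eq:apriori} gives, for every $\tilde\mu$,
\begin{equation}\label{eq:test}
\int(\tilde\zeta-\zeta_t)\,w\,da\le C\Big[\bar\delta+W_1(\tilde\mu,\mu_t)^2+W_1\big((\Gamma_t)_\#\tilde\mu,\nu\big)^2\Big].
\end{equation}
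We use this inequality twice.

\paragraph{Moving the small mass}
Replace the uniform law in $\mu_t$ by any law on $[0,1-t]$, with distribution function $\lambda$. Both distances in \eqref{eq:test} are $O(\varepsilon)$, so
\begin{equation}\label{eq:small}
\varepsilon\int\Big(\lambda(a)-\frac a{1-t}\Big)w\,da\le C\bar\delta .
\end{equation}
Put $\bar w=w\circ R_t=\Gamma\circ R_t-\Gamma_0$ on $\mac Z$. Since $\Gamma$ is nondecreasing, $d\bar w\ge-C\,dv$.

Suppose that $v\in\supp\mu$ and $\bar w(v)=x>0$. Then $w\ge x/2$ on an interval of length $cx$ to the right of $R_t(v)$. Move the uniform mass of this interval to its left end. Then \eqref{eq:small} gives $\varepsilon x^3\le C\bar\delta$. Negative values are treated symmetrically. Consequently,
\begin{equation}\label{eq:sup}
\bar w^4\le C\varepsilon\quad\text{on }\supp\mu,\qquad\text{provided that }\bar\delta\le\varepsilon^{7/4}.
\end{equation}

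\paragraph{Moving the main mass}
Assume that $\bar\delta\le\varepsilon^{7/4}$. The signed measure $d(\varrho\bar w)$ is carried by $\supp\mu$, and has mass zero on each component of $\mac Z$. We have $|\varrho'\bar w|\le C(\varrho+\bar w^4)$, so \eqref{eq:sup} gives
\[
d(\varrho\bar w)\ge-C(\varrho+\varepsilon)\,dv .
\]
Thus $\tilde\mu=\mu_t+c_0(R_t)_\#d(\varrho\bar w)$ is a probability measure for all small $c_0$, uniformly in $\varepsilon$. Its distribution function exceeds $\zeta_t$ by $c_0\varrho(v)\bar w(v)$ at $R_t(v)$, and equals $\zeta_t$ off $R_t(\mac Z)$.

For this measure, the left side of \eqref{eq:test} is at least $cc_0\int\bar w^2d\mu$. By Lemma~\ref{lem:char}, both distances are at most $Cc_0\int|\bar w|\,d\mu+C\varepsilon$. Fixing $c_0$ small enough, we get
\begin{equation}\label{eq:L2}
\int\bar w^2\,d\mu\le C\bar\delta .
\end{equation}

\paragraph{Gronwall's inequality}
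The main mass moves to the left at speed $P(\Gamma_t)$, and the uniform mass at speed $a/(1-t)$. By \eqref{eq:psi2}, $\psi(\Gamma_\#\mu_t)\ge A-\frac12\int\Pi(\Gamma)\,d\mu_t$. Subtract Lemma~\ref{lem:evol} from the derivative of $\mac T_t(\mu_t)$. For almost every $t$, $2\delta'(t)$ is at most the supremum over $\Gamma\in\partial F(t,\mu_t)$ of
\[
(1-\varepsilon)\int\big[\Pi(\Gamma)-\Pi(\Gamma_t)-P(\Gamma_t)w\big]\,d(R_t)_\#\mu+\frac\varepsilon{1-t}\int\Big(\lambda(a)-\frac a{1-t}\Big)w\,da,
\]
where $\lambda=\int_0^1P(\theta\Gamma+(1-\theta)\Gamma_t)\,d\theta$.

The first term is at most $C\bar\delta$, by \eqref{eq:L2}. The function $\lambda$ is nondecreasing with values in $[0,1]$, so \eqref{eq:small} bounds the second term. Thus $\delta'\le C\bar\delta$ as long as $\bar\delta\le\varepsilon^{7/4}$. For small $\varepsilon$, Gronwall's inequality keeps $\bar\delta\le C\varepsilon^2$ on all of $[0,t_1]$. Letting $\varepsilon\to0$ gives
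\begin{equation}\label{eq:tight}
F\big(t_1,(R_{t_1})_\#\mu\big)\ge\mac T_{t_1}\big((R_{t_1})_\#\mu\big).
\end{equation}

From here on, constants do not depend on $t_1$ or $\eta$. By \eqref{eq:tight} and Lipschitz continuity,
\[
F(1,\delta_0)\ge A+B-\tfrac12\varphi_1(0)-C(1-t_1).
\]
On the other hand, \eqref{eq:duality}, \eqref{eq:V} and the convexity of $\varphi_0$ give
\[
(S+\mac V)(\alpha_\#\mu)\le A+B-\frac12\int J_{1,0}\,d\mu\le A+B-\frac12\varphi_1(0)+C\eta .
\]
Let $\eta\to0$ and then $t_1\to1$. This proves \eqref{eq:goal} and Proposition~\ref{prop:min}.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Positive temperatures}
Write $\beta=\beta_{\min}$ and condition on $H_y$. Apply Proposition~\ref{prop:min} with
\[
g(x)=\big(H_x(x)/\sqrt N,\ h(x)\big),\qquad L(g_0,h)=\beta\big(\sqrt Ng_0+\ell(h)\big).
\]
The control problem splits between $g_0$ and $h$. After the time change $s=\omega(a)$,
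\[
\mac V_N(\mu)=\frac{\beta^2}2\int\zeta\,\xi_x'-\frac{\beta n}N\mac W_n(\gamma),
\]
where $\gamma=0$ on $[0,\omega(0)]$ and $\gamma(\omega(a))=\beta\zeta(a)$ elsewhere.

By Gaussian concentration, the limit in Proposition~\ref{prop:max} holds almost surely. By equicontinuity, it is uniform in $\mu$. Concentration also lets us remove the conditioning on $H_y$. Since $\kappa\int\gamma r=\beta\int\zeta\,(\xi_r'-\xi_x')$, we obtain
\[
\lim f_N=\sup_\mu\sup_{r\in\mac R}\Big\{\kappa\mac A(r)+\kappa T_{\beta_{\max}}(r(\bar s))-\frac\beta2\int\zeta\,\xi_r'-\frac{S(\mu)}\beta\Big\}.
\]
The last two terms are minus the functional in \eqref{eq:CS} for $\xi_r$, evaluated at $u=\beta\int_a^1\zeta$. Exchanging the suprema gives \eqref{eq:main}.

\paragraph{Zero temperature}
The Lipschitz constant of $V$ has expectation $O(\sqrt N)$. Restricting the integrals to small spherical caps gives, for large inverse temperatures,
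\[
|f_N-\Omega_N|\le C\Big(\frac{\log\beta_{\min}}{\beta_{\min}}+\frac{\log\beta_{\max}}{\beta_{\max}}\Big).
\]
In \eqref{eq:CS}, the map $u\mapsto\min(u,\beta(1-a))$ sends $\mac U_\infty$ to $\mac U_\beta$, and $u\mapsto u+1/\beta$ sends $\mac U_\beta$ to $\mac U_\infty$. These maps give
\[
0\le\mac F_\infty(\xi)-\mac F_\beta(\xi)\le\frac{\xi'(1)+\log(1+\beta^2)}{2\beta}.
\]
So both Crisanti--Sommers terms in \eqref{eq:main} converge uniformly in $r$. The remaining term $\log(1-r(\bar s))/(2\beta_{\max})$ increases to zero, so this limit also commutes with the supremum.\qed

\section{Proof of Theorem \ref{thm:ties}}\label{app:ties}

We normalize payoffs by $n$, which only multiplies the gap by a constant. We write $\pi(\cdot)$ for the mean under a probability measure $\pi$ on replies, and $\mathbf 1$ for the all-ones vector.

\paragraph{Game (a)}
Let the maximizer be restricted to any nonempty $\mac Y\subset\{\pm1\}^n$. Relax $x$ to $[-1,1]^N$. Independent randomized rounding shows that this changes the value by $O(\Lambda\sqrt\kappa)$. By the minimax theorem, the relaxed value is a maximum over $\pi$ on $\mac Y$.

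Put $u=\pi(y)$, $\|u\|=|u|/\sqrt n$ and $\bar u=\langle u,\mathbf 1\rangle$. Minimizing over $x$ produces the term $-\frac\Lambda N\sum_i|1+(W_{xy}u)_i/\sqrt n|$. Let $g(t)=\E|1+tZ|$ with $Z$ standard Gaussian. By symmetrization and contraction, this term is $-\Lambda g(\|u\|)+O(\Lambda\sqrt\kappa)$, uniformly in $u$. So the value is
\begin{equation}\label{eq:relaxed}
\max_\pi\Big\{n^{-3/2}\pi(y^\top W_{yy}y)+\Lambda\big(b\bar u-g(\|u\|)\big)\Big\}+O(\Lambda\sqrt\kappa),
\end{equation}
where the error is bounded in expectation, uniformly in $\mac Y$.

The function $g$ is increasing and strictly convex on $[0,1]$. Fix a small $\epsilon>0$ and take $b=g'(1-\epsilon)$. Then $b\bar u-g(\|u\|)$ attains its maximum $G$ only at $u_0=(1-\epsilon)\mathbf 1$. It is at most $G-c(\epsilon)$ when $\|u-u_0\|\ge\epsilon^2$.

Let $y^*$ maximize $y^\top W_{yy}y$. The expected maximum is at least $cn^{3/2}$, by Sudakov's inequality. The measure $\pi=(1-\epsilon)\delta_{\mathbf 1}+\frac\epsilon2(\delta_{y^*}+\delta_{-y^*})$ has mean $u_0$. So the unrestricted maximum in \eqref{eq:relaxed} has expectation at least $\Lambda G+c\epsilon$.

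Now restrict to $\bar y=m$. With overwhelming probability, $\|W_{yy}\|\le3\sqrt n$. Take $\Lambda=3/c(\epsilon)$. Then any $\pi$ whose value exceeds $\Lambda G$ has $\|u-u_0\|\le\epsilon^2$, and hence $m\ge1-2\epsilon$. Every reply is then $y=\mathbf 1-2\cdot\mathbf 1_S$ with $|S|\le\epsilon n$. Expanding around $\mathbf 1$,
\[
\pi(y^\top W_{yy}y)=(1-2\epsilon)\mathbf 1^\top W_{yy}\mathbf 1+\mathbf 1^\top(W_{yy}+W_{yy}^\top)(u-u_0)+4\pi(\mathbf 1_S^\top W_{yy}\mathbf 1_S).
\]
After division by $n^{3/2}$, the first term is $o(1)$ and the second is at most $6\epsilon^2$. A union bound over $S$ shows that the third is at most $C\epsilon^{3/2}\sqrt{\log(1/\epsilon)}$. For small $\epsilon$, the total is below $c\epsilon/2$, uniformly in $m$. The gap survives the error in \eqref{eq:relaxed} for all small $\kappa$.

\paragraph{Game (b)}
With unit vectors $\hat x=x/\sqrt N$ and $\hat y=y/\sqrt n$, we have $V/n=\bar y+3N^{-1/2}W(\hat x,\hat y^{\otimes3})$.

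Under $\pi$, let $\bar y=1/2$ with probability $8/9$ and $\bar y=-1$ with probability $1/9$, and let $y$ be uniform given $\bar y$. Then $\pi(\bar y)=1/3$ and $\pi(\bar y^3)=0$. Therefore
\[
|\pi(\hat y^{\otimes3})|^2=\pi^{\otimes2}\big(\langle y,y'\rangle^3\big)\to\pi(\bar y^3)^2=0 .
\]
The expected min-max value is at least $\E\min_x\pi(V)/n\ge1/3-3|\pi(\hat y^{\otimes3})|=1/3-o(1)$.

Now restrict to $\bar y=m$. Let $e=\mathbf 1/\sqrt n$, and write $W=z\otimes e^{\otimes3}+W^\perp$, where $z$ is standard Gaussian in $\R^N$ and independent of $W^\perp$. Choose $\hat x=\pm z/|z|$, with the sign opposite to that of $m$. Since $\hat x$ is independent of $W^\perp$, we have $\E\max_yW^\perp(\hat x,\hat y^{\otimes3})\le C\sqrt n$. So the restricted value is at most
\[
m-3|m|^3+C\sqrt\kappa+o(1)\le\frac29+C\sqrt\kappa+o(1),
\]
uniformly in $m$. This is less than $1/3$ for all small $\kappa$.\qed

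\end{document}
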